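# Opportunistic replacement with a warehouse of used parts: The optimal flight hour cost of an engine fleet

Claude

*Autonomous unpublished manuscript*

**Abstract**

Opportunistic maintenance saves workshop visits by removing parts that still have life left. We study a fleet of engines in which such parts can be stored and reused. Time is discrete, lives are independent and bounded, failure rates are non-decreasing, and it costs nothing to store parts or to exchange them during a visit. We prove that the optimal long-run cost per flight hour is the same for every fleet size and is given by a max–min formula over depreciation schedules and single engine builds. It is attained within a factor $1+\varepsilon$ with $O(T^2/\varepsilon^2)$ stored parts of each type, where $T$ is the longest life, however large the fleet is. For tabulated life distributions and an arbitrary number of part types we give a polynomial-time approximation scheme. It is fully polynomial for any mixture of life-limited parts and truncated Weibull parts with bounded integer shape parameters. Finally, we consider one engine with life-limited parts in continuous time. With $r$ visits per shortest life and $k$ stored parts per type, the worst-case relative excess consumption of parts is of order $k^{1-\lfloor r\rfloor}$. This holds for every fixed $r\ge1$, except that at the integers $r\ge3$ only the lower bound is proved.

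## Introduction

An aircraft engine goes to the workshop when one of its parts fails or reaches its life limit. The visit is expensive, so other parts are often replaced at the same time. If these parts are scrapped, their remaining lives are lost. Balancing the two costs requires keeping track of the ages of all the parts at once, and the number of age combinations is exponential in the number of parts.

Almgren et al. [1] studied this problem for a module of the RM12 engine. They pointed to three developments that a practical model needs: entire fleets (their Section 1.4), random lives for all successive parts rather than only the first (Section 4.3), and a warehouse of used parts (Section 6.2). Each of these enlarges a state space that is already too large for dynamic programming.

In this article the three are treated together, the warehouse being supplied by the parts removed from the fleet. For ageing parts and the long-run average cost, the combined problem turns out to be tractable. Since the workshop can choose the ages of the parts it installs, successive visits are linked only through the supply of parts of each age. Supply can be priced, and at the right prices it suffices to optimize a single run between two visits.

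## 1 Maintenance with used parts

### 1.1 Parts and the warehouse

As in [1], the costs consist of the prices of new parts and a fixed cost per maintenance occasion, which does not depend on the work done. We also allow running costs that increase with age. A functioning part that is removed may be stored, without ageing, and later installed in any engine. Storage is free, but we bound the space used. Work costs that depend on which parts are exchanged are not included.

### 1.2 Maintenance principles

Radner and Jorgenson [18] determined optimal opportunistic policies when all parts but one have exponential lives. For aircraft engines with several ageing parts, Hopp and Kuo [12] turned to heuristics. The deterministic model of [1] goes back to Dickman, Epstein, and Wilamowsky [8], and is NP-hard when costs depend on time [2]. Levi et al. [14] gave constant-factor approximations for deterministic life limits and submodular costs. For random lives, two-stage stochastic programs are used in [1, 20]. The optimization models of [1, 2, 8, 20] do not return removed parts to service. Boujarif et al. [3] take residual values into account and apply a genetic algorithm, and Derman, Lieberman, and Ross [7] study the one-time assembly of systems from a given stock. We know of no earlier performance guarantee for the fleet problem with reuse.

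Several of our tools are borrowed. Pricing used equipment as an output of the activity that uses it is an idea of von Neumann [19]. Our linear program is of the configuration type introduced by Gilmore and Gomory [9], and is solved by approximate separation as in Karmarkar and Karp [13]. The separation routine uses rounding and dynamic programming in the manner of Mittal and Schulz [17]. Letting a real system follow a simulated one is a device also used for restless bandits by Hong et al. [11]. The last part of the paper is related to perfect packing theorems [4, 5], and to the result of Coffman and Shor [6] that on-line packing of uniform items with $k$ open bins wastes a fraction $\Omega(1/k)$. In our problem the item sizes are designed, and must suit all bin sizes simultaneously.

### 1.3 Scope and outline

There are three results. The first, Theorem 3, identifies the optimal long-run cost over all adaptive policies and shows that it can be approached with a warehouse whose size per type depends neither on the number of engines nor on the number of types. The second, Theorem 6, computes such a policy in polynomial time for each fixed accuracy. The scheme is fully polynomial for the kind of system simulated in [1], namely life-limited parts together with Weibull parts of shapes 2, 4, and 6, once the lives are discretized and truncated. The third, Theorem 9, determines how maintenance occasions, warehouse space, and discarded life trade off for life-limited parts.

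Section 2 presents the model. Sections 3, 4, and 5 prove the three results in turn. Section 5 can be read independently of Sections 3 and 4.

## 2 An opportunistic maintenance model for an engine fleet

There are $M$ engines, each holding one part of every type $i\in\mathcal N=\{1,\dots,N\}$. All engines fly in the steps $t=0,\dots,H-1$, where step $t$ lasts from time $t$ to time $t+1$. The age of a part is the number of steps it has flown.

A part of type $i$ that flies a step at age $s$ survives it with probability $p_i(s)$, and different parts have independent lives. Throughout we assume that

$$p_i(0)\ge p_i(1)\ge\dots\ge p_i(T_i-2)>0=p_i(T_i-1). \tag{1}$$

Thus a part can fly at the ages $0,\dots,T_i-1$. Put $T=\max_iT_i$ and $S_i(s)=\prod_{j<s}p_i(j)$. Type $i$ is *life-limited* if $S_i(s)=1$ for all $s<T_i$, and *stochastic* otherwise.

A failure, which includes reaching the life limit, is observed at the end of the step. The engine then needs a maintenance occasion before it flies again. Occasions may also be chosen voluntarily. At an occasion any parts may be removed, and new or stored parts installed. Engines maintained at the same time are served in the order of their indices. The warehouse has *size $k$* if it holds at most $k$ parts of each type between services. At time $0$ it is empty, and every engine is built from new parts at an occasion.

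An occasion costs $d>0$ and a new part of type $i$ costs $c_i>0$. A step flown by such a part at age $s$ costs $o_i(s)\ge0$, where $o_i$ is non-decreasing. This term can represent loss of performance or an expected failure penalty. A policy may be randomized and may use the entire history of the fleet.

The flight of an engine between two successive occasions is a *run*. A *build* $b=(a,x)$ consists of initial ages $a=(a_1,\dots,a_N)$ and a planned length $x\ge1$, with $a_i+x\le T_i$ for all $i$. Its run ends at the first failure or after $x$ steps, whichever comes first. For $0\le t<x$ define

$$P_t(a)=\prod_{i\in\mathcal N}\frac{S_i(a_i+t)}{S_i(a_i)},\qquad \mu(b)=\sum_{t=0}^{x-1}P_t(a).$$

These are the probability that the run lasts more than $t$ steps and its expected length. The probability that the part of type $i$ flies at age $s$ during the run is denoted by $e_{is}(b)$. It equals $P_{s-a_i}(a)$ if $a_i\le s<a_i+x$, and $0$ otherwise.

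A *depreciation schedule* charges $v_{is}$ for a step flown by a part of type $i$ at age $s$. The expected charges over a full life may not exceed the price, so the set of schedules is

$$\mathcal V=\Big\{v\ge0\ \Big|\ \sum_{s<T_i}S_i(s)v_{is}\le c_i,\ i\in\mathcal N\Big\}.$$

Define

$$\varphi(b,v)=\frac{d+\sum_{t<x}P_t(a)\sum_{i\in\mathcal N}\big(o_i(a_i+t)+v_{i,a_i+t}\big)}{\mu(b)},\qquad g=\max_{v\in\mathcal V}\ \min_b\ \varphi(b,v). \tag{2}$$

By linear programming duality, $g$ is also the optimal value of the problem to

$$
\begin{aligned}
\text{minimize}\quad&\sum_b\Big(d+\sum_{i,s}o_i(s)e_{is}(b)\Big)y_b+\sum_ic_in_i,\\
\text{subject to}\quad&\sum_b\mu(b)y_b=1,\\
&\sum_be_{is}(b)y_b\le S_i(s)n_i,\qquad i\in\mathcal N,\ 0\le s<T_i,\\
&y\ge0,\quad n\ge0.
\end{aligned}\tag{3}
$$

Here $y_b$ represents the frequency of build $b$, and $n_i$ the purchase rate of type $i$, per engine and step.

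**Example 1 (numerical illustration)** Take three life-limited types with lives 3, 4, and 5, no running costs, and $d\le c_2/2$. Without reuse, flying 60 steps with no discarded life requires an occasion at every multiple of 3, 4, or 5, which makes 36 occasions.

With reuse, 30 suffice. Fly ten runs of each of the lengths 1, 2, and 3, and distribute them among individual parts as follows.

| Life | Runs flown by the individual parts |
|---|---|
| 3 | ten parts fly $3$; ten fly $1+2$ |
| 4 | ten parts fly $1+3$; five fly $2+2$ |
| 5 | six parts fly $2+3$; four fly $1+1+3$; two fly $1+2+2$ |

The cost per step is $\sum_ic_i/T_i+d/2$. Now let $v_{1s}=c_1/3$ and $v_{3s}=c_3/5$, and let $v_{2s}$ equal $c_2/4-d/2$ for $s=0,3$ and $c_2/4+d/2$ for $s=1,2$. Checking $x=1,2,3$ gives $\varphi(b,v)\ge\sum_ic_i/T_i+d/2$ for every build. By Theorem 3(i) below, the schedule is optimal. The straight-line depreciation used by the value policy in [1] would only certify $\sum_ic_i/T_i+d/3$. □

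## 3 The optimal flight hour cost

### 3.1 Probabilistic preliminaries

We use the stationary two-sided version of a renewal process on $\mathbb Z$ whose runs carry independent, identically distributed marks. Given the run that covers a fixed step, together with its position, the later runs and the earlier runs form two independent i.i.d. sequences with the original distribution. If the mean length is $1/\lambda$, then a run begins at any given time with probability $\lambda$.

For a list of $j$ observations from a distribution function $\Phi$, define its *discrepancy* as $\sup_s|C(s)-j\Phi(s)|$, where $C(s)$ counts the observations that are at most $s$. The discrepancy of a concatenation is at most the sum of the discrepancies of its pieces.

**Proposition 2 (discrepancy of a sample)** *For $K$ i.i.d. observations, the expected discrepancy is at most $\sqrt K$. The expected maximum discrepancy of an initial segment is at most $2\sqrt K$, and the same holds for final segments.* □

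**Proof** By the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [15], the discrepancy exceeds $z\sqrt K$ with probability at most $2e^{-2z^2}$. Its second moment is therefore at most $K$. The discrepancies of the initial segments form a submartingale, so Doob's $L^2$ inequality gives the second claim. Reversing the list gives the third. □

### 3.2 The max–min formula

**Theorem 3 (optimal flight hour cost)** *Consider the model of Section 2.*

(i) *For all $M$ and $H$, every policy has expected cost at least $gMH$, whatever the size of the warehouse.*

(ii) *Let $(y,n)$ be feasible in (3) with objective value $\Gamma$. Let $0<\varepsilon\le1$ and $K=\lceil25T^2/\varepsilon^2\rceil$. The policy of Section 3.3 uses a warehouse of size $2K$, and for all $M$ and $H$ its expected cost is at most*

$$(1+\varepsilon)\Gamma MH+Md+(M+2K)\sum_{i\in\mathcal N}c_i. \tag{4}$$

*Consequently, when the size of the warehouse is unrestricted, the infimum of the long-run expected cost per engine and step equals $g$ for every $M$.* □

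**Proof of (i)** Let $v$ attain the maximum in (2). Draw the lives of all parts in advance, in order of purchase. By conditioning on the random choices of the policy we may assume that it is deterministic.

Suppose that a given engine begins a run at time $t$ with ages $a$. Condition on the history up to this point and on the lives of all parts other than the $N$ just installed. The remaining lives of these $N$ parts are independent, with survival functions $S_i(a_i+\cdot)/S_i(a_i)$. Until the run ends, the policy learns nothing about them except that none has failed. Hence the conditioning determines a number $x\le\min\{H-t,\min_i(T_i-a_i)\}$ such that the run ends at the first failure or after $x$ steps.

The run is thus that of the build $b=(a,x)$. The conditional expectation of its occasion cost, running costs, and depreciation charges is $\mu(b)\varphi(b,v)\ge g\mu(b)$. The lengths of all runs add up to $MH$. Summing over engines and starting times, the expected total of these three items is therefore at least $gMH$.

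The decision to buy a part is independent of its life. Given that a part of type $i$ is bought, its expected depreciation charges are at most $\sum_sS_i(s)v_{is}\le c_i$. Thus the expected purchase cost is at least the expected total depreciation, and (i) follows. □

### 3.3 A policy that attains the bound

Fix a feasible $(y,n)$ and put $\lambda=\sum_by_b$. Since $\mu(b)\ge1$, we have $\lambda\le1$. Summing the constraints for type $i$ over $s$ gives $n_i\ge1/T$.

Every part is given a *book age*, which is at least its true age and increases by one with each step flown. The policy has four rules.

1. At each occasion after time $0$, remove all parts and draw an independent build $b=(a,x)$ with probability $y_b/\lambda$. For each type $i$, *request* age $a_i$: take the available part of largest book age not exceeding $a_i$, or buy a new part if there is none. Set its book age to $a_i$.

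2. If a part flies a step at true age $s'$ and book age $s$ and survives, declare it failed with probability $1-p_i(s)/p_i(s')$. This is a probability by (1). Real failures are also declared. The run ends at the first declared failure or after $x$ steps. Parts declared failed are scrapped, and the others are *returned*.

3. List the occasions of the whole fleet after time $0$ in order of service, and divide them into consecutive *batches* of $K$. Parts returned during one batch are available during the next batch only, and are scrapped if not used then.

4. At time $0$, independently for each engine, draw a build $b=(a,x)$ and an index $0\le j<x$ with joint probability $y_bP_j(a)$. Install new parts with book ages $a_i+j$, and plan a run of $x-j$ steps.

By rule 3 the warehouse has size $2K$. By rule 2, a part of book age $s$ is declared failed with probability exactly $1-p_i(s)$, whatever the past, and independently of the other parts. In terms of book ages, the engines therefore follow independent renewal processes with mean run length $1/\lambda$. Rule 4 makes these processes stationary. Whether requests are met from stock has no influence on their distribution.

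It remains to count purchases. Fix a type $i$. For a random run, let $A$ be the requested age and $A'$ the book age of the returned part, with $A'=\infty$ if that part is declared failed.

**Lemma 4 (supply and demand)** *For $0\le s<T_i$ it holds that $\Pr(A\le s)-\Pr(A'\le s)\le n_i/\lambda$.* □

**Proof** Since $A'>A$, the left-hand side equals $\Pr(A\le s<A')$. On this event the part either flies at book age $s$, or is declared failed in a step flown at a book age $j<s$. The probability that it flies at book age $j$ is $\sum_be_{ij}(b)y_b/\lambda\le S_i(j)n_i/\lambda$. Hence

$$\Pr(A\le s<A')\le\frac{n_i}{\lambda}\Big(S_i(s)+\sum_{j<s}\big(1-p_i(j)\big)S_i(j)\Big)=\frac{n_i}{\lambda}.\qquad\square$$

**Lemma 5 (purchases in a batch)** *Suppose that a batch contains $C(s)$ requests for ages at most $s$, and begins with $C'(s)$ available parts of book age at most $s$. Then it makes at most $\max_s(C(s)-C'(s))^+$ purchases.* □

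**Proof** Suppose that some purchase is made. Let $s\le T_i-1$ be the largest age such that no available part of book age at most $s$ is left after the last request. Every request that caused a purchase was for an age at most $s$. If $s<T_i-1$, a part of book age $s+1$ was available throughout, so no request for an age above $s$ took a part of book age at most $s$. Thus all $C'(s)$ such parts went to requests for ages at most $s$, and exactly $C(s)-C'(s)$ parts were bought. □

**Proof of Theorem 3(ii)** Let $V$ be the number of occasions at the times $1,\dots,H-1$, and let $J=\lceil V/K\rceil$. By stationarity, $\mathbb EV\le MH\lambda$. Since true ages do not exceed book ages, the expected running cost is at most $MH\sum_{b,i,s}o_i(s)e_{is}(b)y_b$. It therefore suffices to show that the expected number of parts of type $i$ bought after time $0$ is at most $(1+\varepsilon)MHn_i+2K$.

Extend the renewal processes in both directions of time, so that the last batch can be completed. The first batch makes at most $K$ purchases. By Lemmas 4 and 5, batch $j\ge2$ makes at most

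$$Kn_i/\lambda+\Delta_j+\Delta'_{j-1}$$

purchases, where $\Delta_j$ and $\Delta'_j$ are the discrepancies of the values of $A$ requested and the values of $A'$ returned in batch $j$.

*Requests.* Reveal the runs covering step $0$, and then the later runs in the order in which they begin. The runs already revealed determine the next occasion, and the run beginning there is a fresh sample. Hence the requests are i.i.d., and the event $\{j\le J\}$ is determined before the requests of batch $j$ are revealed. By Proposition 2,

$$\mathbb E\sum_{j\le J}\Delta_j\le\sqrt K\,\mathbb EJ.$$

*Returns.* Here we reverse time. Reveal the runs covering step $H-1$, and go through the occasions at times at most $H-1$ in reverse order of service. The runs already revealed determine the next occasion in this order, and the run *ending* there is a fresh sample. Read backwards, the returns are therefore i.i.d.

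Divide this reversed sequence into groups of $K$. Its first $V$ terms lie in the first $J$ groups, and the event $\{j\le J\}$ is determined before group $j$ is revealed. Each of the batches $1,\dots,J-1$ consists of a final segment of one group and a possibly empty initial segment of the next. Each group supplies at most one segment of each kind. Proposition 2 now gives

$$\mathbb E\sum_{j<J}\Delta'_j\le4\sqrt K\,\mathbb EJ.$$

Since $J-1\le V/K$ and $\lambda\le1$, the expected number of purchases is at most

$$K+\frac{n_i}{\lambda}\mathbb EV+5\sqrt K\Big(\frac{\mathbb EV}{K}+1\Big)\le2K+MHn_i+\frac{5MH}{\sqrt K}.$$

Finally, $5/\sqrt K\le\varepsilon/T\le\varepsilon n_i$. This proves (4). The last assertion of the theorem follows by taking $\Gamma=g$, letting $H\to\infty$, and then letting $\varepsilon\to0$. □

Since $K$ does not depend on $M$, a holding cost per stored part and step would add only $O(1/M)$ to the long-run cost per engine, for fixed data and $\varepsilon$. With any such holding cost, $g$ is thus still the limit of the optimal long-run cost per engine and step as the fleet grows.

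## 4 Computing a maintenance policy

The policy of Section 3.3 only needs a solution of (3), given by its non-zero entries. Problem (3) has exponentially many variables, but it can be solved approximately. The input consists of the costs and the tables $p_i(s)$ and $o_i(s)$, $s<T_i$, all rational. Let $I$ be its length, so that $I\ge\max\{N,T\}$.

**Theorem 6 (approximation schemes)** *Assume (1), and let $1/\varepsilon\ge3$ be an integer. A feasible solution of (3) of value at most $(1+O(\varepsilon))g$, with an absolute implied constant, can be computed within the following times.*

(i) *In general, the time is $(NT/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}I^{O(1)}$.*

(ii) *Suppose that the input includes polynomials $f_i$ of degree at most $D$, with non-negative rational coefficients, such that $|\ln S_i(s)+f_i(s)|\le\varepsilon/N$ for $s<T_i$. Then the time is $(ND/\varepsilon)^{O(D)}I^{O(1)}$.*

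*If the number of stochastic types is bounded, then (3) can be solved exactly in polynomial time.* □

In (ii), $f_i=0$ describes a life-limited part, and $f_i(s)=(s/\theta_i)^{\beta_i}$ describes a Weibull life with integer shape $\beta_i\le D$, truncated at $T_i$. The tolerance allows for the rounding of the table. For fixed $D$ the scheme is fully polynomial.

**Lemma 7 (finding a cheap build)** *Given a rational $v\in\mathcal V$, a build $b$ with*

$$\varphi(b,v)\le\alpha\min_{b'}\varphi(b',v),\qquad \alpha=\frac{e^{20\varepsilon}}{1-\varepsilon},$$

*can be found within the times in Theorem 6(i) and (ii), with the length of $v$ added to $I$.* □

**Proof** Write $w_i(s)=o_i(s)+v_{is}\ge0$ and

$$h_i(s,t)=\ln\frac{S_i(s)}{S_i(s+t)},\qquad \Lambda_t(a)=\sum_ih_i(a_i,t)=-\ln P_t(a).$$

Both are non-negative and non-decreasing in $t$.

Let $b^*=(a^*,x^*)$ be optimal, and let $x$ be the number of indices $t<x^*$ with $P_t(a^*)\ge\varepsilon$. By (1), $P_{x+t}(a^*)\le P_x(a^*)P_t(a^*)\le\varepsilon P_t(a^*)$ whenever $x+t<x^*$. Shortening the planned length to $x$ thus reduces the denominator in (2) by at most a fraction $\varepsilon$, and does not increase the numerator. Hence

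$$\varphi((a^*,x),v)\le\frac{\varphi(b^*,v)}{1-\varepsilon},\qquad\Lambda_{x-1}(a^*)\le\ln(1/\varepsilon). \tag{5}$$

We try all values of $x$. If $x=1$ the problem separates over the types, so assume that $x\ge2$.

We shall construct vectors $\sigma_i(s)\in\mathbb Z_{\ge0}^m$, $0\le s\le T_i-x$, whose sums $\sigma(a)=\sum_i\sigma_i(a_i)$ satisfy $\sigma(a^*)\in[0,B]^m$ and

$$\sigma(a)=\sigma(a^*)\quad\Longrightarrow\quad|\Lambda_t(a)-\Lambda_t(a^*)|\le5\varepsilon\ \text{ for all }t<x. \tag{6}$$

Given these, do the following for each integer vector $z\in[0,B]^m$. Find some $\bar a$ with $\sigma(\bar a)=z$, if there is one. Then find $a$ minimizing

$$\sum_i\sum_{t<x}P_t(\bar a)\,w_i(a_i+t)\qquad\text{subject to }\sigma(a)=z.$$

Both tasks are solved by dynamic programming over $i$, with at most $(B+1)^m$ partial sums as states. Return the best build found, as measured by $\varphi$.

For $z=\sigma(a^*)$, both $P_t(a)$ and $P_t(\bar a)$ are within a factor $e^{5\varepsilon}$ of $P_t(a^*)$. All terms are non-negative, so the numerator of $\varphi((a,x),v)$ is at most $e^{15\varepsilon}$ times that of $\varphi((a^*,x),v)$. Its denominator is at least $e^{-5\varepsilon}$ times as large. With (5) this gives the factor $\alpha$. It remains to construct $\sigma$.

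*Case (i).* The function $t\mapsto\lfloor\Lambda_t(a^*)/\varepsilon\rfloor$ divides $\{0,\dots,x-1\}$ into at most $1+\varepsilon^{-1}\ln(1/\varepsilon)$ intervals on which it is constant. They have $m=O(\varepsilon^{-1}\log(1/\varepsilon))$ endpoints, and we try all $T^{O(m)}$ possibilities for these. For each endpoint $t$, let the corresponding entry of $\sigma_i(s)$ be a non-negative integer within distance $1$ of $Nh_i(s,t)/\varepsilon$. We may take $B=N(1+\varepsilon^{-1}\ln(1/\varepsilon))$. If $\sigma(a)=\sigma(a^*)$, then $\Lambda_t(a)$ and $\Lambda_t(a^*)$ differ by at most $2\varepsilon$ at the endpoints. By monotonicity they differ by at most $3\varepsilon$ everywhere.

*Case (ii).* The binomial theorem gives

$$f_i(s+t)-f_i(s)=\sum_{j=1}^D\kappa_{ij}(s)\Big(\frac t{x-1}\Big)^j,\qquad\kappa_{ij}(s)\ge0.$$

Let $m=D$, and let the entries of $\sigma_i(s)$ be $\lfloor ND\kappa_{ij}(s)/\varepsilon\rfloor$. For every $a$, the sum $\sum_i(f_i(a_i+t)-f_i(a_i))$ is within $2\varepsilon$ of $\Lambda_t(a)$. Taking $t=x-1$ and using (5) shows that $B=ND(2+\varepsilon^{-1}\ln(1/\varepsilon))$ suffices. If $\sigma(a)=\sigma(a^*)$, the two polynomial sums differ by at most $\varepsilon$ for $0\le t\le x-1$, and (6) follows. □

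**Proof of Theorem 6** The ellipsoid method decides whether a rational polyhedron given by a separation oracle is empty, in a number of operations and oracle calls polynomial in the dimension and the encoding length of a single constraint [10, Chapter 6]. For $\gamma=(d/T)(1+\varepsilon)^j$, $j=0,1,\dots$, apply it to the linear system

$$v\in\mathcal V,\qquad\varphi(b,v)\ge\gamma\quad\text{for all builds }b.$$

A query point outside $\mathcal V$ is separated directly. At a query point in $\mathcal V$, use Lemma 7. If the build found has $\varphi(b,v)<\gamma$, its constraint separates the point. Otherwise we *accept* $\gamma$, which implies $\gamma\le\alpha g$, and go on to the next value.

The first value is accepted, since $\varphi\ge d/T$. The build $(0,1)$ shows that $g\le d+\sum_i(c_i+o_i(0))$, so a number of values polynomial in $I/\varepsilon$ is tried. The first value that is not accepted satisfies $\gamma\le(1+\varepsilon)\alpha g$.

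For this value, all the answers given are valid for the polyhedron defined by $\mathcal V$ and the constraints actually generated. That polyhedron is therefore empty. By duality, (3) restricted to the polynomially many builds generated has optimal value less than $\gamma$. We solve this restricted problem.

If the number of stochastic types is bounded, enumerate $x$ and the ages of these types. This fixes every $P_t$, and the ages of the life-limited types can be optimized separately. The dual of (3) then has an exact polynomial-time separation routine, and the last claim follows from the equivalence of separation and optimization [10]. □

## 5 Maintenance occasions, warehouse space, and discarded life

We now ask how much a warehouse of a given size can achieve. Consider one engine whose parts are all life-limited. Time is continuous in this section, and the shortest life is $1$.

**Definition 8 (excess consumption)** *A calendar is a sequence of positive run lengths whose partial sums $H_n$ tend to infinity. Its rate is $\limsup n/H_n$.*

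*A $k$-allocation for the life $L$ assigns every run to a part. No part may fly longer than $L$ in total, and during any run there may be at most $k$ other parts that have flown and will fly again. If $N_n$ parts are used in the first $n$ runs, the excess of the allocation is $\limsup(LN_n/H_n-1)$. Put*

$$W(r,k)=\sup_{\mathcal L}\ \inf_{\text{calendars of rate}\le r}\ \max_{L\in\mathcal L}\ \inf_{k\text{-allocations for }L}\text{excess},$$

*where $\mathcal L$ ranges over the finite sets of lives with minimum $1$, and $\inf\emptyset=\infty$.* □

**Theorem 9 (the trade-off)** *For every fixed $r\ge1$, $W(r,k)=\Omega\big((k+1)^{1-\lfloor r\rfloor}\big)$. If $r\notin\{3,4,5,\dots\}$, then*

$$W(r,k)=\Theta\big((k+1)^{1-\lfloor r\rfloor}\big),$$

*and the upper bound is achieved by one periodic calendar, depending on $r$ and $k$, for all lives $L\ge1$ at once.* □

Thus, with a fixed rate below two occasions per shortest life, no warehouse removes the worst-case loss. At rate two the loss is of order $1/k$, and it gains another factor of order $1/k$ each time the rate passes a further integer. The theorem follows from Propositions 12, 14, and 15.

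### 5.1 Two known results

**Proposition 10 (partitions with prescribed sums, [4])** *Let $m_1,\dots,m_J$ be positive integers with sum $q(q+1)/2$, at most one of which is less than $q$. Then $\{1,\dots,q\}$ can be partitioned into sets with sums $m_1,\dots,m_J$.* □

**Proposition 11 (bounded differences, [16])** *Let $Z$ be a function of $q$ independent random variables that changes by at most $p$ when one variable is changed. Then $\Pr(Z>\mathbb EZ+z)\le\exp(-2z^2/(qp^2))$ for $z>0$.* □

### 5.2 The lower bound

**Proposition 12** *For every fixed $r\ge1$, $W(r,k)=\Omega\big((k+1)^{1-\lfloor r\rfloor}\big)$.* □

**Proof** Let $m=\lfloor r\rfloor$. Choose $r'\in(r,m+1)$ and $\eta>0$ such that

$$\gamma=\frac13\Big(\frac1{1+\eta}-\frac{r'}{m+1}\Big)>0.$$

Put $s=\lceil(k+1)r'/\gamma\rceil$, $J=\lfloor r's^{m-1}/\gamma\rfloor+1$, $\delta=\eta/J$, and $\mathcal L=\{1+j\delta\mid0\le j<J\}$. Fix a calendar of rate at most $r$ and a $k$-allocation for each $L\in\mathcal L$. Restrict them to the first $n$ runs, where $n$ is large enough that $n\le r'H_n$.

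For each $L$, at least $H_n/(1+\eta)$ parts are used, and at most $n/(m+1)$ of them fly more than $m$ runs. So at least $3\gamma H_n$ parts fly at most $m$ runs. The *span* of a set of runs is the interval of indices from its first run to its last. Each index lies in the spans of at most $k+1$ parts, so at most $\gamma H_n$ parts have a span with more than $s$ indices.

Call a non-empty set of runs *short* if it has at most $m$ runs and its span has at most $s$ indices. We have shown that, for each $L$, at least $2\gamma H_n$ parts fly short sets.

There are at most $ns^{m-1}<J\gamma H_n$ short sets. The $J$ intervals $(L-\delta,L]$ are disjoint, so for some $L\in\mathcal L$ fewer than $\gamma H_n$ short sets have total length in $(L-\delta,L]$. For this life, at least $\gamma H_n$ parts have unused life at least $\delta$. Hence $LN_n-H_n\ge\gamma\delta H_n$.

Since $\mathcal L$ is finite, the same $L$ occurs for infinitely many $n$. Its excess is at least $\gamma\delta=\Omega((k+1)^{1-m})$. □

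### 5.3 Calendars that suit all lives

In the constructions we change the unit of time and denote the shortest life by $L_0$. The rate is then the number of runs per $L_0$ units of time.

**Lemma 13** *If a calendar has a $k$-allocation with excess at most $\delta$ for every $L\in[L_0,2L_0)$, then it has one for every $L\ge L_0$.* □

**Proof** Let $j=\lfloor L/L_0\rfloor$, and take the allocation for the life $L/j\in[L_0,2L_0)$. The spans of its parts are intervals, at most $k+1$ of which share an index. Colour them with $k+1$ colours so that spans of equal colour are disjoint. Within each colour, merge consecutive groups of $j$ parts into single parts of life $L$. This is a $k$-allocation that uses at most $N_n/j+k+1$ parts in the first $n$ runs. □

**Proposition 14 (rates one and two)** *For all $k\ge0$, $W(1,k)\le1$ and $W(2,k)\le5/(k+1)$.* □

**Proof** Runs of length $1$ give the excess $L/\lfloor L\rfloor-1\le1$ without storage.

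For the second claim let $L_0=q=k+1$, and repeat the lengths $1,\dots,q$ periodically. The rate is $2q/(q+1)<2$. For $L\in[q,2q)$, Proposition 10 divides a period into at most $(q+1)/2$ sets with sum $\lfloor L\rfloor$ and at most one set with a smaller sum. Give each set to a new part. At most $q$ parts are used in the period, so at most $k$ are stored. The unused life is at most $(q+1)/2+2q$ in a period of length $q(q+1)/2$, so the excess is at most $5/q$. Lemma 13 completes the proof. □

For higher rates, each part will fly one further run for each digit of its remaining life. These runs must be put in the calendar before $L$ is known, and very few can be spared. We therefore perturb the lengths $1,\dots,q$ by Cauchy variables. The stability of the Cauchy distribution makes the remaining lives insensitive to how the runs are partitioned, and a single function dominates their intensity for all $L$.

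**Proposition 15 (higher rates)** *If $p\ge2$ is an integer and $r>p+1$, then $W(r,k)=O\big((k+1)^{-p}\big)$.* □

**Proof** Fix an integer $G\ge4(p+2)$ so large that

$$2+(p-1)\Big(e^{1/G}+\frac2{G^2}+\frac{24(p+2)}G\Big)<r. \tag{7}$$

Let $Q$ be a large integer, and put

$$F=3G^2,\quad R=12F,\quad q=3FG^2Q,\quad U=(p+2)q/G,\quad \nu=12U,\quad L_0=q+8F.$$

Implied constants may depend on $p$ and $G$, but not on $Q$ or $L$. We construct a periodic calendar of rate less than $r$ that has $q$-allocations of excess $O(q^{-p})$. This suffices: for large $k$ take the largest $Q$ with $q\le k$, and for bounded $k$ use Proposition 14.

By Lemma 13 we may assume that $L\in[L_0,2L_0)$. We may also assume that $L$ is a multiple of $Q^{1-p}$, since rounding it down changes it by a fraction $O(q^{-p})$. This leaves $O(q^p)$ lives. A period consists of three kinds of runs, in any fixed order.

*Coarse runs.* Let $X_1,\dots,X_q$ be independent standard Cauchy variables. Put $X'_u=X_u$ if $|X_u|\le G$, and $X'_u=0$ otherwise. Coarse run $u$ has the positive length $u(1-GX'_u/q)$.

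For a given $L$, put $m=\lfloor L\rfloor-8F$ and $\theta=m/q\in[1,3]$. By Proposition 10, choose a partition of $\{1,\dots,q\}$, not depending on the $X_u$, into sets $B_1,\dots,B_J$ with sum $m$ and a possibly empty set $B_0$ with a smaller sum. Then $J\le(q+1)/(2\theta)$. A new part that flies the runs in $B_j$, $j\ge1$, has the remaining life

$$\rho_j=8F+\{L\}+\frac Gq\sum_{u\in B_j}uX'_u\ \in[7F,10F), \tag{8}$$

where $\{L\}$ is the fractional part of $L$. Indeed, the last term has absolute value at most $\theta G^2\le F$. A new part that flies $B_0$ likewise has remaining life at least $7F$.

Define $\tilde\rho_j$ by the formula in (8), with $X_u$ in place of $X'_u$. These variables are independent, and $\tilde\rho_j-8F-\{L\}$ is Cauchy with scale $\theta G$. Let $f(y)=G/(\pi(G^2+y^2))$. Since $\theta\ge1$,

$$J\cdot\frac{\theta G}{\pi(\theta^2G^2+y^2)}\le\frac{q+1}2f(y).$$

Moreover, $|(\ln f)'|\le1/G$. The sum of the densities of $\tilde\rho_1,\dots,\tilde\rho_J$ is therefore at most

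$$\psi(y)=\frac{q+1}2\,e^{1/G}f(y-8F).$$

This function does not depend on $L$, and its integral is $e^{1/G}(q+1)/2\le q$.

*Digit runs.* Expand each $y\in[7F,10F)$ as

$$y=\sum_{l=1}^{p-1}z_l(y)Q^{-l}+y',\qquad0\le y'<Q^{1-p},$$

where $z_1(y)=\lfloor Qy\rfloor$ and $z_l(y)\in\{0,\dots,Q-1\}$ for $l\ge2$. Each digit has at most $3FQ=q/G^2$ possible values. Let $\omega_{lz}$ be the integral of $\psi$ over $\{y\in[7F,10F)\mid z_l(y)=z\}$. Include in the period $\lceil\omega_{lz}\rceil$ runs of length $zQ^{-l}$, omitting runs of length zero. For each $l$ there are at most $e^{1/G}(q+1)/2+q/G^2$ such runs, and all are shorter than $R$.

Let $Y_{lz}$ count the indices $j\ge1$ with $\tilde\rho_j\in[7F,10F)$ and $z_l(\tilde\rho_j)=z$. Put

$$Z_L=\#\{u\mid|X_u|>G\}+\sum_{l,z}\big(Y_{lz}-\lceil\omega_{lz}\rceil\big)^+.$$

Each $Y_{lz}$ is a sum of independent indicators with total mean at most $\omega_{lz}$, so its term has expectation at most $\sqrt{\omega_{lz}}$. By the Cauchy–Schwarz inequality, $\sum_z\sqrt{\omega_{lz}}\le q/G$ for each $l$. Also, $\Pr(|X_u|>G)\le1/G$. Hence $\mathbb EZ_L\le pq/G$.

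Changing one $X_u$ affects at most one $\tilde\rho_j$ and changes $Z_L$ by at most $p$. Proposition 11 gives

$$\Pr\big(Z_L>(p+1)q/G\big)\le\exp\big(-2q/(pG)^2\big).$$

For large $Q$ we can thus fix the $X_u$ so that $Z_L\le(p+1)q/G$ for all the $O(q^p)$ lives.

Among the parts flying $B_1,\dots,B_J$, set aside those that fly a run with $|X_u|>G$. For the others, $\rho_j=\tilde\rho_j$. For each digit value that is still oversubscribed, set aside the surplus parts as well. At most $(p+1)q/G$ parts are set aside in all. Every other part receives the runs given by its digits and is left with a life less than $Q^{1-p}$.

*Reserve runs.* For $l=1,\dots,p-1$ and $z=1,\dots,\nu$, include one run of length $zR\nu^{-l}$. Put

$$A=\frac\nu2R\sum_{l=1}^{p-1}\nu^{-l}\in[6F,7F].$$

Call a part *ready* if its remaining life lies in $[A,A+R)$, and *open* if it is at least $A+R$.

The reserve runs can finish any $U$ ready parts. To see this, let $\rho$ be the remaining life of such a part. Expanding $(\rho-A)/R$ in base $\nu$ gives

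$$\rho=\sum_{l=1}^{p-1}\zeta_lR\nu^{-l}+\rho',\qquad0\le\rho'<R\nu^{1-p},$$

with integers $\zeta_l\in[\nu/2,3\nu/2)$. For each $l$ there are at least $\nu/4-1=3U-1$ disjoint pairs in $\{1,\dots,\nu\}$ with sum $\zeta_l$. The parts served earlier have blocked at most $2(U-1)$ of them. So each part can receive two runs for every $l$, which leaves it with the life $\rho'$.

The reserve runs with $l=1$ that remain unassigned have total length at least $\nu R/2-2UR=4UR$. For large $Q$ this exceeds $4L_0$, and hence $2L$.

*The allocation.* We maintain the invariant that a period inherits at most $U$ ready parts, at most one open part, and no other parts. The runs of a period are assigned in three stages.

1. Finish the inherited ready parts with reserve runs.

2. Give the sets $B_j$ to new parts, and finish those with $j\ge1$ that are not set aside with digit runs. The parts set aside are ready by (8). The part flying $B_0$, if any, is ready or open.

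3. Give the remaining runs, one at a time, to an open part. Take a new part whenever none is open.

The runs in stage 3 have length at most $R$, so an open part stays open or becomes ready. At most two parts are open when this stage begins, and the runs have total length greater than $2L$. Both therefore become ready, and at most one part is open at the end.

Every new part taken in stage 3, except the last, flies more than $L-A-R=\Omega(q)$. Since there are $O(q)$ runs of bounded length, only $O(1)$ new parts are taken. The period thus leaves at most $(p+1)q/G+O(1)\le U$ ready parts, and the invariant holds.

At most $U+J+O(1)\le q$ parts are involved in any period, so this is a $q$-allocation. Every finished part has unused life $O(q^{1-p})$, the number of unfinished parts stays bounded, and $L\ge q$. The excess is therefore $O(q^{-p})$.

*The rate.* A period has length at least $(1-G^2/q)\,q(q+1)/2$ and contains at most

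$$q+(p-1)\Big(e^{1/G}\,\frac{q+1}2+\frac q{G^2}+\nu\Big)$$

runs. As $Q\to\infty$, the resulting bound on the number of runs per $L_0$ units of time tends to the left-hand side of (7). The rate is thus less than $r$ for large $Q$. □

## 6 Conclusions

When removed parts can be reused freely, the long-run opportunistic replacement problem for a fleet with independent ageing parts reduces to choosing a depreciation schedule for each type and optimizing one run. This gives the exact optimal cost, a polynomial-time approximation scheme, and a fully polynomial scheme for life-limited parts and truncated Weibull parts of bounded integer shape. All successive lives are random in the model, yet no scenario tree is needed. For life-limited parts, two occasions per shortest life is the exact threshold at which storage can make the worst-case loss of life vanish.

The value $g$ is also a lower bound for the model without a warehouse, but we do not claim that it approximates the optimum of that model. Over a finite contract the guarantee contains the start-up terms in (4), so it is informative when the contract is long compared with the lives. Three questions remain open: whether a fully polynomial scheme exists for all distributions satisfying (1), how to include work costs for exchanging individual parts, and the order of $W(r,k)$ at the integers $r\ge3$, where our bounds are $\Omega(k^{1-r})$ and $O(k^{2-r})$.
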